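# A Short Proof of the Stable Theorem of the Alternative

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's extension of the Gordan theorem asserts the equivalence of fourteen conditions on a finite system of real linear equations and inequalities. The complete theorem is derived here from one elementary estimate, by comparing every condition directly with a single one of them. No theorem of the alternative, separation theorem or duality theorem is assumed. The only analysis needed is that a continuous function attains its minimum on a nonempty compact set, and that the gradient vanishes at an unconstrained minimum.

AMS (MOS) Subject Classification: 90C05

Key Words: Gordan theorem; Stability; Linear inequalities; Linear programming

## SIGNIFICANCE AND EXPLANATION

The stable theorem of the alternative tells when a linear system stays solvable under small errors in its coefficients. It ties this property to strict feasibility and to bounded dual solutions. The proof below shows that one vector accounts for the failure of all these properties, and that one inequality accounts for their validity.

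## 1. Introduction

The Gordan theorem [4] says that, for a real matrix $D$, the system $Dy>0$ is solvable exactly when $D^Tv=0,\ v\ge 0$ forces $v=0$. Mangasarian [6, Theorem 1] extended it to a list of fourteen equivalent conditions, restated as Theorem 1 below. His proof is a network of nineteen implications and equivalences. It invokes Motzkin's theorem six times and linear programming duality twice, and it contains five Bolzano–Weierstrass arguments.

We know of no other proof of the entire list, but parts of it have other proofs. As noted in [6], the equivalence of (i), (i') and (iii) can be extracted from Robinson's regularity theory [8, Theorem 3], and that of (i') and (v') from the theory of recession cones [10, Theorem 8.4]. Related stability results for linear programs are in [9]. Nesterov [7, Theorem 1] recently proved a homogeneous conic counterpart of (i') $\Leftrightarrow$ (iii), assuming full row rank, by minimizing a self-concordant barrier under equality constraints.

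The present proof covers all fourteen conditions and uses none of these results. It is shorter for three reasons.

- (a) A vector that violates (i') refutes each of the other conditions by inspection. Primal and dual conditions therefore never have to be converted into one another in pairs.
- (b) The stability of (i') is established first, from one estimate. Every consequence of (i') is then stable automatically, so no perturbed condition needs its own limiting argument.
- (c) The same estimate yields boundedness and strict feasibility. Applied to a matrix with one more row, it also yields the duality needed for (vii).

The ingredients are classical, and our contribution is the reduction of the whole theorem to them. The lemma below, which we prove in full, belongs to the theory of positive spanning sets begun by Davis [2]. A recent treatment by separation and polyhedral geometry is in [3, Section 3]. For columns of unit length, the constant $\kappa$ in the lemma is the cosine measure [5]. Part (c) of the lemma is a case of Stiemke's theorem [11]. Its proof adapts the sum-of-exponentials argument for the Gordan theorem in Borwein and Lewis [1, Section 2.2], which they credit to Hiriart-Urruty. Slack variables, homogenization and adjoining the objective as a row are standard devices; the last two also appear in [7].

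Our notation is as follows. Vectors are real columns, $(u,v)$ denotes $u$ stacked on $v$, and vector inequalities are componentwise. Column $j$ of a matrix $G$ is $G_{\cdot j}$, and $\|\cdot\|$ is the Euclidean norm. A statement holds *for all nearby data* if, for some $\epsilon>0$, it holds whenever each of $A,B,C,D,a,c$ is changed by at most $\epsilon$ in norm. The choice of norms does not affect this notion. The phrase *for all nearby $(a,c)$* has the same meaning with the matrices held fixed.

## 2. The stable theorem of the alternative

Fix $A\in R^{m_1\times n_1}$, $B\in R^{m_1\times n_2}$, $C\in R^{m_2\times n_1}$, $D\in R^{m_2\times n_2}$, $a\in R^{m_1}$ and $c\in R^{m_2}$, where $m_1+m_2\ge1$ and some blocks may be absent. The theorem concerns the system

$$Ax+By=a,\qquad Cx+Dy\ge c,\qquad x\ge0, \tag{1}$$

the sets

$$S(g,h,\alpha)=\{(u,v)\mid A^Tu+C^Tv\le g,\ \ B^Tu+D^Tv=h,\ \ a^Tu+c^Tv\ge\alpha,\ \ v\ge0\},$$

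and the dual pair of linear programs

$$P(g,h):\quad \min\,\{g^Tx+h^Ty\mid (x,y)\text{ satisfies (1)}\},$$

$$Q(g,h):\quad \max\,\{a^Tu+c^Tv\mid A^Tu+C^Tv\le g,\ \ B^Tu+D^Tv=h,\ \ v\ge0\}.$$

The *dual optimal multipliers* of $P(g,h)$ are the optimal solutions of $Q(g,h)$. Remark 1 shows that the other usual definitions give the same theorem. The conditions are numbered as in [6].

**Theorem 1** (Mangasarian). The following are equivalent.

- **(i)** For each $(b,d)$ there is a $\gamma\in(0,1]$ such that (1) is solvable with $(a+\gamma b,\,c+\gamma d)$ in place of $(a,c)$.
- **(i')** $S(0,0,0)=\{0\}$.
- **(ii)** For all nearby data, (1) is solvable.
- **(ii')** For all nearby data, no $(u,v)\in S(0,0,0)$ has $a^Tu+c^Tv>0$.
- **(iii)** The rows of $[A\ B]$ are linearly independent, and $Ax+By=a,\ Cx+Dy>c,\ x>0$ is solvable.
- **(iii')** The rows of $[A\ B]$ are linearly independent, and no $(u,v)$ satisfies
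$$0\ne(-A^Tu-C^Tv,\ a^Tu+c^Tv,\ v)\ge0,\qquad B^Tu+D^Tv=0.$$
- **(iv)** Condition (iii) holds for all nearby data.
- **(iv')** Condition (iii') holds for all nearby data.
- **(v')** Every $S(g,h,\alpha)$ is empty or bounded.
- **(vi')** Some $S(g,h,\alpha)$ is a singleton.
- **(vii)** For all nearby $(a,c)$, every $P(g,h)$ is feasible, and either is unbounded below or has a nonempty bounded set of dual optimal multipliers.
- **(vii')** For all nearby $(a,c)$, every $Q(g,h)$ either is infeasible or has a nonempty bounded set of optimal solutions.
- **(viii)** There is a $(g,h)$ such that, for all nearby $(a,c)$, $P(g,h)$ has exactly one dual optimal multiplier.
- **(viii')** There is a $(g,h)$ such that, for all nearby $(a,c)$, $Q(g,h)$ has exactly one optimal solution.

We first isolate the estimate, since it will be applied to two matrices.

**Lemma.** Suppose that $G^Tw\le0$ only for $w=0$. Then:

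- (a) every matrix sufficiently close to $G$ has the same property;
- (b) the set $\{w\mid G^Tw\le r\}$ is bounded for each $r$;
- (c) $G\xi=0$ for some $\xi>0$.

**Proof.** The continuous function $\max_j G_{\cdot j}^Tw$ is positive on the unit sphere, so it has a minimum $\kappa>0$ there. By homogeneity,

$$\max_j G_{\cdot j}^Tw\ \ge\ \kappa\|w\|\qquad\text{for all }w. \tag{2}$$

This gives (b). Moving each column by at most $\delta<\kappa$ lowers the left side by at most $\delta\|w\|$, which gives (a). Finally, $f(w)=\sum_j\exp(G_{\cdot j}^Tw)$ is at least $\exp(\kappa\|w\|)$, so it attains its minimum at some $\bar w$. There $0=\nabla f(\bar w)=G\xi$ with $\xi_j=\exp(G_{\cdot j}^T\bar w)>0$. □

**Proof of Theorem 1.** We pass to standard form by writing $y=y'-y''$ and introducing a slack vector $s$. Put

$$z=(x,y',y'',s),\qquad w=(u,v),\qquad p=(a,c),\qquad q=(g,h,-h,0),$$

$$M=\begin{bmatrix}A&B&-B&0\\ C&D&-D&-I\end{bmatrix},\qquad G=[\,M\ \ {-p}\,].$$

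Then (1) becomes $Mz=p,\ z\ge0$, the objective of $P$ is $q^Tz$, and $Q$ maximizes $p^Tw$ subject to $M^Tw\le q$. Also

$$S(g,h,\alpha)=\{w\mid M^Tw\le q,\ p^Tw\ge\alpha\}=\{w\mid G^Tw\le(q,-\alpha)\},$$

so (i') is the hypothesis of the lemma. Since every $y$ is a difference of positive vectors, the system in (iii) becomes $Mz=p,\ z>0$. The system in (iii') is $0\ne G^Tw\le0$. Since $M^Tw=0$ forces $v=0$, the rows of $[A\ B]$ are independent exactly when $M^Tw=0$ only for $w=0$.

**If (i') fails, every other condition fails.** Take $w\ne0$ with $M^Tw\le0$ and $p^Tw\ge0$.

*(i), (ii), (ii'), (vii):* For every $\gamma>0$ and $z\ge0$,
$$w^TMz\le0<w^T(p+\gamma w).$$
So when $p$ is replaced by $p+\gamma w$, system (1) is unsolvable and $w$ is a point of the kind excluded by (ii').

*(iii), (iii'), (iv), (iv'):* If $M^Tw=0$, the rows of $[A\ B]$ are dependent. Otherwise $0\ne G^Tw\le0$, and $w^TMz<0\le w^Tp$ for every $z>0$.

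*(v'), (vi'), (vii'), (viii), (viii'):* Each set $S(g,h,\alpha)$ is carried into itself by adding $w$, so it is empty or unbounded. The same holds for the optimal set of $Q(g,h)$, which, if nonempty, is $S(g,h,\alpha)$ with $\alpha$ the optimal value. This refutes (vi'), (viii) and (viii'). It also refutes (v') and (vii'), because $0$ lies in $S(0,0,0)$ and is feasible for $Q(0,0)$.

**If (i') holds, every other condition holds.** By part (a) of the lemma, (i') holds throughout a neighborhood of the data, and hence so does everything deduced from it. It is therefore enough to verify each assertion about nearby data, or nearby $(a,c)$, at the given data.

*(ii'), (iii'), (iv'), (vi'):* If $M^Tw=0$, then $w$ or $-w$ lies in $S(0,0,0)$, so $w=0$. Thus the rows of $[A\ B]$ are independent. The remaining assertions are contained in $S(0,0,0)=\{0\}$.

*(viii), (viii'):* The origin is feasible for $Q(0,0)$, and by (i') every other feasible point has $p^Tw<0$.

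*(i), (ii), (iii), (iv):* By part (c), $G\xi=0$ for some $\xi>0$, which we scale to the form $(z,1)$. Then $Mz=p$ and $z>0$. This gives (iii), hence (iv) and (ii). Taking $\gamma$ small in (ii) gives (i).

*(v'), (vii'):* By part (b), every $S(g,h,\alpha)$ is bounded, hence compact. If $w^0$ is feasible for $Q(g,h)$, the optimal solutions are the maximizers of $p^Tw$ on the nonempty compact set $S(g,h,p^Tw^0)$. They form a nonempty bounded set.

*(vii):* By (ii), $P(g,h)$ is feasible. Suppose that its infimum $\mu$ is finite. In view of (vii'), it suffices to show that $S(g,h,\mu)\neq\emptyset$. Assume the contrary, and let

$$H=\begin{bmatrix}M&-p&0\\ -q^T&\mu&-1\end{bmatrix}.$$

The inequality $H^T(w,\tau)\le0$ reads
$$M^Tw\le\tau q,\qquad p^Tw\ge\tau\mu,\qquad \tau\ge0.$$
If $\tau>0$, then $w/\tau\in S(g,h,\mu)$, which is excluded. So $\tau=0$, and then $w=0$ by (i'). Part (c) thus applies to $H$ and gives a positive null vector, which we scale to the form $(z,1,\sigma)$. Then $z>0$, $Mz=p$ and $q^Tz=\mu-\sigma<\mu$, contradicting the definition of $\mu$. □

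Part (a) of the lemma now gives the replication theorem [6, Theorem 2] at once.

**Theorem 2** (Mangasarian). If one condition of Theorem 1 holds, then all fourteen hold for all nearby data.

**Remark 1.** One may require in addition that a dual optimal multiplier have objective value equal to the infimum of $P$, or even to the value of an optimal solution of $P$. Theorem 1 is unchanged. Under either definition the set of multipliers is empty or is the whole optimal set of $Q$, so the first half of the proof stands.

For the second half, assume (i') and let $\mu$ be finite, as it is for $P(0,0)$. Feasible pairs satisfy $p^Tw=z^TM^Tw\le q^Tz$, and we showed that $S(g,h,\mu)\ne\emptyset$. Hence the optimal value of $Q$ is $\mu$.

That $P$ attains $\mu$ follows from the usual reduction to basic solutions. Suppose that the columns of $M$ in the support of a feasible $z$ are dependent. Take $\eta\ne0$ supported there with $M\eta=0$. Since $\mu$ is finite, its sign can be chosen so that $q^T\eta\le0$ and $\eta$ has a negative entry. Moving from $z$ along $\eta$ until a positive entry first vanishes shrinks the support without raising the cost. So $\mu$ is the least cost among the finitely many feasible points whose support columns are independent.

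**Remark 2.** In the report version of [6], the step (i') $\Rightarrow$ (viii') asserts that the origin is the only feasible point of $Q(0,0)$, so that any $\epsilon$ will do. This need not be so. With $A=a=1$ and the other blocks absent, (i') holds but the feasible region is $u\le0$, all of which becomes optimal when $a$ is changed to $0$. The implication itself is correct, and part (a) of the lemma supplies a suitable $\epsilon$.

## 3. Some applications of the proof

The characterization of bounded optimal sets in [6, Theorem 3] follows in the same way.

**Theorem 3** (Mangasarian). Suppose that $Q(g,h)$ is feasible. Each of the following is then equivalent to the conditions of Theorem 1.

- (a) The optimal set of $Q(g,h)$ is nonempty and bounded.
- (b) It is nonempty and bounded for all nearby $(a,c)$.
- (c) It is nonempty for all nearby $(a,c)$.

**Proof.** Condition (vii') gives (b), and hence (a) and (c). Conversely, let $w$ violate (i'). We saw that the optimal set is then empty or unbounded, so (a) and (b) fail. For each $\gamma>0$, the objective with coefficients $p+\gamma w$ is unbounded above along the feasible rays with direction $w$, so (c) fails. □

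The estimate (2) also provides explicit constants. Assume (i'), and let $\kappa$ be the constant in (2) for $G=[\,M\ \ {-p}\,]$. Suppose that each column of
$$\begin{bmatrix}A&B&a\\ C&D&c\end{bmatrix}$$
is moved by a Euclidean distance of at most $\delta<\kappa$. Then (2) holds for the new data with $\kappa-\delta$ in place of $\kappa$. Hence all fourteen conditions persist, and every point of the new set $S(g,h,\alpha)$ satisfies

$$\|(u,v)\|\le\frac{\|(g,h,\alpha)\|_\infty}{\kappa-\delta}.$$

## REFERENCES

1. J. M. Borwein and A. S. Lewis: "Convex analysis and nonlinear optimization: theory and examples", Springer, New York 2000.
2. C. Davis: "Theory of positive linear dependence", American Journal of Mathematics 76, 1954, 733-746.
3. J. Forstater and T. Strohmer: "Conic frames, cosine measure, and Gaussian frames", arXiv:2611.19629, 2026.
4. P. Gordan: "Über die Auflösung linearer Gleichungen mit reellen Coefficienten", Mathematische Annalen 6, 1873, 23-28.
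5. T. G. Kolda, R. M. Lewis and V. Torczon: "Optimization by direct search: new perspectives on some classical and modern methods", SIAM Review 45, 2003, 385-482.
6. O. L. Mangasarian: "A stable theorem of the alternative: an extension of the Gordan theorem", MRC Technical Summary Report 2185, University of Wisconsin-Madison, March 1981; Linear Algebra and Its Applications 41, 1981, 209-223. Numbering and step counts refer to the report.
7. Yu. Nesterov: "Theorem of alternative for extended homogeneous linear system and its application in conic optimization", arXiv:2603.21500, 2026.
8. S. M. Robinson: "Stability theory for systems of inequalities. Part II: Differentiable nonlinear systems", SIAM Journal on Numerical Analysis 13, 1976, 497-513.
9. S. M. Robinson: "A characterization of stability in linear programming", Operations Research 25, 1977, 435-447.
10. R. T. Rockafellar: "Convex analysis", Princeton University Press, Princeton, New Jersey 1970.
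11. E. Stiemke: "Über positive Lösungen homogener linearer Gleichungen", Mathematische Annalen 76, 1915, 340-342.
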